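# Lag-Anchored Separating Sets in Stationary Time Series: A Short Proof via Two Cliques

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao et al. [2026] proved that, in a stationary causal graph with lag-1 self-edges, one minimal separating set can locate all direct causes of a variable. If the set separates the target from an earlier variable and contains the target's previous value, then the set and its one-step forward shift together contain every parent of the target. We give a short proof under the same assumptions, with no case analysis. In the moral graph, the neighbors of the previous value lie in two cliques. A missed parent would connect both cliques to the target and make the previous value redundant. The same observation proves the oracle correctness of the associated discovery algorithm, including the version that does not test minimality.

## 1 INTRODUCTION

Constraint-based causal discovery infers a directed acyclic graph (DAG) from conditional independence (CI) relations. For time series, methods such as PCMCI [Runge et al., 2019] first compute a superset of the parents of a target $Y_t$ and then prune it. A separating set found along the way ordinarily rules out a single edge.

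Gao et al. [2026] showed that it can say much more. Suppose the graph is stationary and each variable is a parent of its own next value. Their main theorem (Theorem 2.7, restated as Theorem C.12) says that every minimal separating set $\mathbf M$ between $X_s$ and $Y_t$, $s<t$, satisfies

$$Y_{t-1}\in\mathbf M\quad\Longrightarrow\quad \mathbf{PA}(Y_t)\subset\mathbf M\cup\mathbf M_{+1},$$

where $\mathbf M_{+1}$ is $\mathbf M$ moved one step forward. Their proof first confines $\mathbf M$ to the past. It then classifies the paths that open when $Y_{t-1}$ is removed from $\mathbf M$, and builds a connecting path in each case.

We look instead at the neighborhood of the single vertex $Y_{t-1}$. Our contributions are the following.

1. We prove the theorem in full by examining one connected component of an undirected graph (Section 2.3). The only outside result used is the textbook description of d-separation by moral graphs. Appendix A gives a second short proof that uses only the definition of d-separation.
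2. We deduce the oracle correctness of the algorithm MSSD of Gao et al., their Theorem C.13 (Section 3). None of their lemmas is assumed anywhere.

### 1.1 Related Work

The theorem, the notion of a Lag-Anchored Separating Set and the algorithm are due to Gao et al. [2026]. Theirs is the only earlier proof we know of. Their proof and ours rest on the same three edges, $Y_{t-1}\leftarrow Z_{u-1}\to Z_u\to Y_t$. This configuration already appears in the analysis of SyPI by Mastakouri et al. [2021], who choose conditioning sets to block it. CEDAR [Fesanghary, 2026] builds on that design.

The moralization criterion is due to Lauritzen et al. [1990]. Acid and de Campos [1996] and Tian et al. [1998] used the moral graph of the ancestors to compute minimum and minimal d-separators; see also van der Zander et al. [2019]. We take this viewpoint from them. We also use the classical idea, familiar from the theory of chordal graphs [Dirac, 1961], that each vertex of a minimal separator has neighbors on both sides. What we add is the observation that the neighbors of $Y_{t-1}$ are covered by two cliques, which every missed parent joins.

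## 2 MINIMAL SEPARATING SETS IN THE MORAL GRAPH

Section 2.1 fixes notation, Section 2.2 lists the assumptions, and Section 2.3 contains the proof.

### 2.1 Preliminaries

Let $\mathcal G$ be the causal DAG of a multivariate time series $\{X^j_t\}_{j\in[n],\,t\in[T]}$. The letters $X,Y,Z$ name component series, which may coincide, and subscripts are times. For a vertex $V$, let $\mathbf{PA}(V)$ be its set of parents and $\mathbf{FA}(V)=\{V\}\cup\mathbf{PA}(V)$ its *family*. For a set $\mathbf S$, let $\mathbf{AN}(\mathbf S)$ consist of $\mathbf S$ and its ancestors, and put $\mathbf S_{+1}=\{Z_{u+1}:Z_u\in\mathbf S\}$. We write $\tau_{\max}$ for the largest lag of a parent of the target $Y_t$.

An interior vertex of a path is a *collider* if both of its edges on the path point into it. The path is *open given* $\mathbf S$ if all its colliders lie in $\mathbf{AN}(\mathbf S)$ and its other interior vertices lie outside $\mathbf S$. Two vertices outside $\mathbf S$ are *d-separated* by $\mathbf S$ if no path between them is open.

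**Definition 2.1** (Lag-Anchored Separating Set; Gao et al., 2026)**.** Let $s<t$. A set $\mathbf M$ containing neither $X_s$ nor $Y_t$ *separates* them if $X_s\perp\!\!\!\perp Y_t\mid\mathbf M$. It is *minimal* if no proper subset separates them. A minimal separating set that contains $Y_{t-1}$ is a *Lag-Anchored Separating Set* (LASS).

**Definition 2.2** (Moral Graph)**.** Let $\mathbf A=\mathbf{AN}(\mathbf A)$. The *moral graph* of $\mathbf A$ is the undirected graph on $\mathbf A$ in which two distinct vertices are adjacent exactly when both belong to $\mathbf{FA}(V)$ for some $V\in\mathbf A$. In particular, each such family is a clique.

In an undirected graph, a set *cuts* one vertex from another if it meets every path between them. We use the following standard equivalence.

**Fact 2.3** (Moralization Criterion; Lauritzen et al., 1990)**.** *Let $U,V$ be distinct vertices of a DAG and $\mathbf S$ a set containing neither. Then $\mathbf S$ d-separates $U$ and $V$ if and only if it cuts $U$ from $V$ in the moral graph of $\mathbf{AN}(\{U,V\}\cup\mathbf S)$.*

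Either kind of connection is witnessed by a finite subgraph and persists in larger graphs. The criterion, and our proofs, therefore also apply when time ranges over $\mathbb Z$.

### 2.2 Assumptions

We keep Assumptions **A1–A7** of Gao et al. and use them in the following form.

- **(P1)** CI coincides with d-separation in $\mathcal G$. This is the role of causal sufficiency, the causal Markov condition and faithfulness (**A1–A3**).
- **(P2)** Every edge points strictly forward in time (**A4–A5**).
- **(P3)** Every series has the edges $Z_{u-1}\to Z_u$ (**A7**). By causal stationarity (**A6**), $Z_u\to Y_t$ implies $Z_{u-1}\to Y_{t-1}$.

As in the original proof, $t$ is late enough for the shifted edges in (P3) to exist. For a stationary graph restricted to $[T]$, this means $t\ge\tau_{\max}+2$. Appendix B shows that the statement needs this convention.

### 2.3 Theoretical Guarantees

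The following is the main theorem of Gao et al. The inclusion is automatically strict, since $Y_t\in\mathbf M_{+1}$.

**Theorem 2.4** (Superset of the Parent Set)**.** *Assume **A1–A7**. Let $s<t$, and let $\mathbf M$ be a minimal separating set between $X_s$ and $Y_t$ with $Y_{t-1}\in\mathbf M$. Then*

$$\mathbf{PA}(Y_t)\subset\mathbf M\cup\mathbf M_{+1}.\tag{1}$$

*Proof.* Let $\mathcal H$ be the moral graph of $\mathbf A=\mathbf{AN}(\{X_s,Y_t\})$, and let $\mathbf C$ be the component of $Y_t$ in $\mathcal H-\mathbf M$. By Fact 2.3, $\mathbf M$ cuts $X_s$ from $Y_t$ in a graph containing $\mathcal H$, so $X_s\notin\mathbf C$.

Suppose that a parent $Z_u$ of $Y_t$ violates (1), that is, $Z_u,Z_{u-1}\notin\mathbf M$. The path $Z_{u-1}\to Z_u\to Y_t$ shows that $Z_{u-1}\in\mathbf C$. By (P3), the cliques $\mathbf{FA}(Y_{t-1})$ and $\mathbf{FA}(Y_t)$ then both meet $\mathbf C$, at $Z_{u-1}$ and at $Y_t$ respectively. Hence

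$$\mathbf{FA}(Y_{t-1})\cup\mathbf{FA}(Y_t)\subseteq\mathbf C\cup\mathbf M.\tag{2}$$

These two cliques contain all neighbors of $Y_{t-1}$ in $\mathcal H$, because by (P2) the only vertex of $\mathbf A$ late enough to be a child of $Y_{t-1}$ is $Y_t$. So every edge of $\mathcal H$ that leaves $\mathbf C\cup\{Y_{t-1}\}$ ends in $\mathbf N=(\mathbf M\cap\mathbf A)\setminus\{Y_{t-1}\}$. Thus $\mathbf N$ cuts $X_s$ from $Y_t$ in $\mathcal H$. Since $\mathbf{AN}(\{X_s,Y_t\}\cup\mathbf N)=\mathbf A$, Fact 2.3 shows that $\mathbf N\subsetneq\mathbf M$ is a separating set. This contradicts minimality. $\square$

To apply the theorem one needs a LASS to exist. Any earlier value of the target series that is not a parent supplies one.

**Lemma 2.5** (Existence)**.** *Assume **A1–A7**. If $s<t$ and $Y_s\notin\mathbf{PA}(Y_t)$, then some subset of $\mathbf{PA}(Y_t)$ is a LASS between $Y_s$ and $Y_t$.*

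*Proof.* By the Markov condition, $\mathbf{PA}(Y_t)$ separates $Y_s$ from $Y_t$. Choose a minimal separating subset $\mathbf M$. Let $r\ge s$ be least with $Y_{r+1}\in\mathbf{PA}(Y_t)$. By (P3), such an $r\le t-2$ exists and $Y_r\to Y_{t-1}$. The only parent of $Y_t$ on the directed path

$$Y_s\to Y_{s+1}\to\cdots\to Y_r\to Y_{t-1}\to Y_t$$

is $Y_{t-1}$. Since $\mathbf M$ blocks this path, $Y_{t-1}\in\mathbf M$. $\square$

**Comparison with the Original Proof.** Gao et al. reach Theorem 2.4 through three auxiliary results. Their Lemma C.4 shows, in two cases, that a minimal separating set lies before time $t$. Their Fact C.1 shows that each of its members is a non-collider on some path. Their Lemma C.8 determines how the paths opened by removing $Y_{t-1}$ pass through that vertex, and gives two constructions according to whether all of them visit $Z_{u-1}$.

The proof above needs none of these results. It constructs no connecting path from $X_s$, has no cases, and invokes minimality once. Fact 2.3 holds in every DAG and involves neither time nor minimality, and Appendix A shows that it too can be dropped.

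## 3 CORRECTNESS OF MINIMAL-SEPARATING-SET-BASED DISCOVERY

We describe MSSD [Gao et al., 2026] with a CI oracle and no cap on the size of conditioning sets. Fix a bound $\tau_{\rm ub}>\tau_{\max}$ and a target $Y_t$ with $t\ge\tau_{\rm ub}+2$.

**Stage 1.** Retain $Y$ and every other series $X$ with $X_{t-1}\not\perp\!\!\!\perp Y_t$. The search space $\mathcal S$ consists of the retained series at lags $1,\dots,\tau_{\rm ub}$. The test variables are the retained series at lags $1,\dots,\tau_{\rm ub}+1$. For each test variable, run through the subsets $\mathbf M\subseteq\mathcal S$ that omit it and contain $Y_{t-1}$. Gao et al. present two acceptance rules.

- **(a)** Accept $\mathbf M$ if it is a LASS, and scan at least until one set is accepted. This is the rule in their text and correctness proof.
- **(b)** Accept $\mathbf M$ if it separates the test variable from $Y_t$. Scan each retained series, by increasing lag, until its first acceptance. This is the pseudocode in their Appendix A.1, which does not check that $Y_{t-1}$ is needed in $\mathbf M$.

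The candidate parents are the members of $\mathbf M\cup\mathbf M_{+1}$ earlier than $t$, over all accepted $\mathbf M$, possibly with some test variables added.

**Stage 2.** Visit the candidates in turn. Delete a candidate if it is independent of $Y_t$ given the other remaining candidates, possibly together with further variables earlier than $t$.

Rule (b) may accept sets that are not minimal, so Theorem 2.4 does not apply to it directly. The next lemma shows that, for one test variable, minimality is unnecessary.

**Lemma 3.1** (First Missing Self-Lag)**.** *Assume **A1–A7**, and let $k$ be the least positive integer with $Y_{t-k}\notin\mathbf{PA}(Y_t)$. Every set $\mathbf M$ that separates $Y_{t-k}$ from $Y_t$ satisfies $\mathbf{PA}(Y_t)\subseteq\mathbf M\cup\mathbf M_{+1}$.*

*Proof.* We have $k\ge2$ and $Y_{t-k+1}\to Y_t$, so $Y_{t-k}\in\mathbf{FA}(Y_{t-1})$ by (P3). Take $X_s=Y_{t-k}$ in the proof of Theorem 2.4. A missed parent gives (2), whose derivation used only that $\mathbf M$ separates. But $Y_{t-k}$ lies in neither $\mathbf C$ nor $\mathbf M$. $\square$

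**Theorem 3.2** (Recovery of the Parent Set)**.** *Under **A1–A7** and with a CI oracle, MSSD returns $\mathbf{PA}(Y_t)$ under either rule.*

*Proof.* For a parent $Z_u$ of $Y_t$, the path $Z_{t-1}\leftarrow\cdots\leftarrow Z_u\to Y_t$ has no collider. So $Z$ is retained, and $\mathbf{PA}(Y_t)\subseteq\mathcal S$.

Under (a), Lemma 2.5 with $s=t-\tau_{\rm ub}-1$ ensures that some set is accepted, and Theorem 2.4 applies to it. Under (b), the parents $Y_{t-1},\dots,Y_{t-k+1}$ cannot be separated from $Y_t$, whereas $\mathbf{PA}(Y_t)$ separates $Y_{t-k}$ from $Y_t$. The scan of $Y$ therefore accepts a set at lag $k$, and Lemma 3.1 applies.[^1] In both cases the candidates include all parents.

The pruning argument is the standard one [Runge et al., 2019]. By faithfulness, no parent is ever deleted. A non-parent is thus tested given a set of non-descendants of $Y_t$ that contains $\mathbf{PA}(Y_t)$. By the Markov condition and weak union, it is deleted. $\square$

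[^1]: The pseudocode starts its search at $|\mathbf M|=2$. This matters only when $\mathbf{PA}(Y_t)=\{Y_{t-1}\}$. Then $\{Y_{t-1},Y_{t-2}\}$ separates $Y_{t-3}$ from $Y_t$, so some set is accepted, and every accepted set contains the sole parent.

## 4 CONCLUSION

In the moral graph of the ancestors, $Y_{t-1}$ belongs to two families, its own and that of $Y_t$. Each parent $Z_u$ of $Y_t$ links these families by the edge $Z_{u-1}\to Z_u$. A separating set that needs $Y_{t-1}$ must contain an endpoint of every such edge, and this is the theorem of Gao et al. Appendix B marks the limits of the statement.

## Appendix

### A A Proof from the Definition of d-Separation

This proof cites nothing. It takes the detour of Gao et al., with two changes. A single use of minimality replaces their Lemma C.4 and Fact C.1, and joining the detour at first contact merges their two constructions.

*Second proof of Theorem 2.4.* Let $\mathbf N$ consist of the members of $\mathbf M\setminus\{Y_{t-1}\}$ earlier than $t$. By minimality, some path $p$ from $X_s$ to $Y_t$ is open given $\mathbf N$. All its interior vertices are earlier than $t$, since otherwise a latest one would be a collider outside $\mathbf{AN}(\mathbf N)$, by (P2). Hence $\mathbf M$ can block $p$ only at $Y_{t-1}$, and so $p$ visits $Y_{t-1}$.

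Suppose that $Z_u\in\mathbf{PA}(Y_t)$ and $Z_{u-1},Z_u\notin\mathbf M$. Follow $p$ until it first meets the path

$$Y_{t-1}\leftarrow Z_{u-1}\to Z_u\to Y_t,$$

and continue along the latter to $Y_t$. The result is a path, and $\mathbf M$ does not block it before the meeting point. Nor does $\mathbf M$ block it at $Z_{u-1}$ or $Z_u$, which lie outside $\mathbf M$ and are left by outgoing edges. If $Y_{t-1}$ occurs on it, the preceding vertex is earlier than $t$ and hence a parent, so $Y_{t-1}$ is a collider in $\mathbf M$. The path is therefore open given $\mathbf M$, a contradiction. $\square$

### B Limitations

**Limitation 1: The Start of the Series.** Take series $Y,Z$ at times $1,2,3$, with lag-1 self-edges and $Z_1\to Y_3$. The set $\{Y_2\}$ is a LASS between $Y_1$ and $Y_3$, yet (1) fails for $Z_1$. Here $t=\tau_{\max}+1$, and the vertex $Z_0$ required by (P3) does not exist.

**Limitation 2: Minimality.** Lemma 3.1 does not extend to arbitrary test variables. Take distinct series $X,Y,Z$ with lag-1 self-edges and the edges $Y_{r-1}\to X_r$ and $Z_{r-1}\to Y_r$ for all $r$. By the Markov condition at $X_{t-1}$ and weak union, $\{X_{t-2},Y_{t-2},Y_{t-1}\}$ separates $X_{t-1}$ from $Y_t$. This set contains $Y_{t-1}$ but no variable of $Z$.

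**Limitation 3: Longer Self-Lags.** Gao et al. [2026, Appendix H, Scenario 1] suggest that, when all series have smallest self-lag $v$, the theorem persists with anchor $Y_{t-v}$ and a shift by $v$. However, $Y_{t-v}$ can belong to a third family, and the statement can then fail.

Give distinct series $X,Y,Z$ self-edges of lag 2 only, and add $Y_{r-1}\to X_r$ and $Z_{r-2}\to Y_r$ for all $r$. The set $\mathbf M=\mathbf{PA}(X_{t-1})=\{X_{t-3},Y_{t-2}\}$ separates $X_{t-1}$ from $Y_t$. It is minimal: any subset omitting $Y_{t-2}$ leaves $X_{t-1}\leftarrow Y_{t-2}\to Y_t$ open, and $\{Y_{t-2}\}$ leaves open the path

$$X_{t-1}\leftarrow X_{t-3}\leftarrow Y_{t-4}\to Y_{t-2}\leftarrow Z_{t-4}\to Z_{t-2}\to Y_t.$$

Thus $\mathbf M$ is a minimal separating set containing the anchor $Y_{t-2}$, and no shift of it contains the parent $Z_{t-2}$.
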